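# Sharp global and local convergence rates of gradient methods with approximately optimal stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chu and Liu proved that their gradient methods GM_AOS (Reg) drive the gradient to zero, and asked for a local rate on general functions. We give two quantitative strengthenings of their theorem for the unmodified methods, line search included. First, their proof bounds the total stepsize needed to reach $\|g_k\|<\varepsilon$ by $C(f_0-\inf f)/\varepsilon^2$, where $C$ is proportional to the memory of the line search and hence to the dimension. For nonconvex functions with a bounded, uniformly continuous Hessian, we replace $C$ by $2+o(1)$. This is impossible under Lipschitz continuity of the gradient alone. Second, near a possibly non-isolated minimizer satisfying the Polyak–Łojasiewicz inequality, the R-factor is at most $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the Hessian on its range. This factor is attained. Under an explicit bound on $\kappa$, the line search backtracks only finitely often.

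**Keywords** Approximately optimal stepsize · Barzilai–Borwein (BB) method · Nonmonotone line search · Complexity · R-linear convergence

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A gradient method for the problem $\min_x f(x)$ computes
$$x_{k+1}=x_k-\alpha_kg_k .$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\tau_k=\sum_{i<k}\alpha_i$. The norm $\|\cdot\|$ is Euclidean, $\Delta=f_0-\inf f$, and $N(\varepsilon)$ is the first index with $\|g_k\|<\varepsilon$.

Many successful choices of $\alpha_k$ derive from the stepsizes of Barzilai and Borwein [1],
$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}.$$
On strictly convex quadratics with condition number $\kappa$, Raydan [2] proved convergence, Dai and Liao [3] proved R-linear convergence, and Li and Sun [4] obtained the factor $1-1/\kappa$. Dai, Huang and Liu [5] treated convex combinations of the two stepsizes. Local R-linear convergence on nonquadratic functions was studied in [6].

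The closest work on rates is that of Yang and Yuan [7]. They showed that the sharp asymptotic factor is $q=(\kappa-1)/(\kappa+1)$, and that local bounds $O(\gamma^k)$ hold for every $\gamma>q$. Their nonlinear theorem concerns one fixed BB rule, without line search, at a point with positive definite Hessian.

Approximately optimal stepsizes [9] minimize a model of $f(x_k-\alpha g_k)$. Liu, Chu and Liu [10] combined regularization models with the Zhang–Hager line search [11] to obtain the two methods GM_AOS (Reg). Their main theorem [10, Theorem 4.1] states that $\|g_k\|\to0$ if $f$ is bounded below and $g$ is uniformly continuous. Its proof yields
$$\tau_{N(\varepsilon)}\le\frac{\bar Q}{\delta}\,\frac{\Delta}{\varepsilon^2},\qquad \bar Q=1+\frac n{1-c},\tag{1.1}$$
where $c$ and $\delta$ are line search parameters. For the values in [10], $\bar Q/\delta\approx10^6n$. General results on this line search give $O(\varepsilon^{-2})$ complexity [12], and linear rates under strong convexity or a Łojasiewicz inequality [11, 13, 14]. Their constants also deteriorate as the memory grows.

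**Contributions.** We show that second-order regularity removes the memory from both the leading complexity term and the local rate.

(i) *Global rate* (Theorem 3.1). If the Hessian is bounded and uniformly continuous, the constant $\bar Q/\delta$ in (1.1) can be replaced by $2+o(1)$, uniformly over the function class. No convexity is needed. The constant $2$ is optimal for the class of methods analyzed. If the gradient is only Lipschitz, (1.1) is tight for GM_AOS (Reg) up to the factor $c/2$.

(ii) *Local rate* (Theorem 4.1). The R-factor is at most $q$, and GM_AOS (Reg) attains it. This answers question (iii) of [10, Section 6]. Unlike [7], we allow backtracking, a different choice between the BB stepsizes at each iteration, and non-isolated minimizers. Under a Dini condition we obtain the endpoint bound $O(q^k)$.

(iii) *Finite backtracking* (Theorem 4.1). If $\kappa\le4n/\ln(1/c)$, the trial stepsize is eventually always accepted. This gives a theoretical counterpart to the rare backtracking reported in [10, Table 1].

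Section 2 recalls the methods. Sections 3 and 4 contain the global and local analyses, Section 5 gives the examples showing sharpness, and Section 6 concludes.

## 2 Gradient Methods with Approximately Optimal Stepsizes

Fix $0<c<1$, $0<\alpha_{\min}\le\alpha_{\max}$ and $0<\delta\le1/30$. In [10], $c=0.99$, $\delta=10^{-4}$ and $\alpha_{\max}=1/\alpha_{\min}=10^{30}$.

**Algorithm 1.**

**Step 0.** Choose $x_0$. Set $C_0=f_0$, $Q_0=1$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose a trial stepsize $\alpha_k^{(0)}\in[\alpha_{\min},\alpha_{\max}]$. If $k\ge1$ and $s_{k-1}^Ty_{k-1}>0$, it must be the projection onto this interval of a number in $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. Set $\alpha=\alpha_k^{(0)}$.

**Step 3.** While $f(x_k-\alpha g_k)>C_k-\delta\alpha\|g_k\|^2$, compute the quadratic interpolation step $\bar\alpha=1/\rho_k(\alpha)$, where
$$\rho_k(\alpha)=\frac{2\left(f(x_k-\alpha g_k)-f_k+\alpha\|g_k\|^2\right)}{\alpha^2\|g_k\|^2}.$$
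Replace $\alpha$ by $\bar\alpha$ if $\alpha>0.1\alpha_k^{(0)}$ and $\bar\alpha\in[0.1\alpha_k^{(0)},0.9\alpha]$, and by $\alpha/2$ otherwise.

**Step 4.** Set $\alpha_k=\alpha$ and $x_{k+1}=x_k-\alpha_kg_k$. Let $\eta_k=c$ if $k\equiv n-1\pmod n$, and $\eta_k=1$ otherwise. Put
$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}.$$
Increase $k$ by one and go to Step 1.

Both methods GM_AOS (Reg), started with $\alpha_0^{(0)}\in[\alpha_{\min},\alpha_{\max}]$, are instances of Algorithm 1, because they truncate the minimizer of their model to $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. Our upper bounds hold for every instance. Put $D_k=C_k-f_{k+1}$.

**Lemma 2.1.** *(a) We have $Q_k\le\bar Q$, $f_k\le C_k$ and*
$$\delta\alpha_k\|g_k\|^2\le D_k=Q_{k+1}(C_k-C_{k+1}).\tag{2.1}$$
*(b) We have $\alpha_k\le\alpha_k^{(0)}$. If backtracking occurs and $\alpha$ is the last rejected value, then either $1/\alpha_k=\rho_k(\alpha)$, or*
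$$1/\alpha_k<\rho_k(\alpha)/(1-\delta)\quad\text{and}\quad\rho_k(\alpha)>10/\alpha_k^{(0)}.\tag{2.2}$$

**Proof.** Part (a) follows from the updates and [10, Lemmas 4.1 and 4.2]. Since $f_k\le C_k$, rejection implies $\alpha\rho_k(\alpha)>2(1-\delta)$, so $\bar\alpha<0.9\alpha$. Halving is therefore used only if $\bar\alpha<0.1\alpha_k^{(0)}$. In that case $1/\alpha_k=2/\alpha<\rho_k(\alpha)/(1-\delta)$. ∎

Summing (2.1) gives (1.1).

## 3 Global Convergence Analysis

This section uses the following assumptions.

**D1.** $f$ is twice continuously differentiable and bounded below, and $\|\nabla^2f(x)\|\le L\le1/\alpha_{\min}$ for all $x$.

**D2.** $\|\nabla^2f(x)-\nabla^2f(z)\|\le\varpi(\|x-z\|)$ for all $x,z$, where $\varpi$ is nondecreasing and $\varpi(0+)=0$.

Under D1 we have $\rho_k(\alpha)\le L$, and $\alpha_{k+1}^{BB_1}\ge1/L\ge\alpha_{\min}$ whenever $s_k^Ty_k>0$. Lemma 2.1(b) thus gives, for all $k$,
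$$\alpha_k\ge\min\{\alpha_k^{(0)},(1-\delta)/L\}\ge(1-\delta)\alpha_{\min},\qquad \alpha_{k+1}s_k^Ty_k\le\|s_k\|^2.\tag{3.1}$$
Define
$$\Gamma=\frac{\alpha_{\max}}{(1-\delta)\alpha_{\min}},\qquad K=\frac{\Gamma\bar Q}{\delta}\ge60 .$$
We consider $\theta\in(0,1/50]$ and $\varepsilon>0$ such that
$$\Xi\,\varpi(\Xi\varepsilon)\le\theta,\qquad\text{where }\ \Xi=2\alpha_{\max}K^2\theta^{-4}.\tag{3.2}$$
For fixed $\theta$, this holds for all small $\varepsilon$.

As in [2, 3], we split the gradient into spectral bands. We then examine a stepsize that is almost the largest in its recent past. By (3.1), such a step is possible only if about half of $\|g_k\|^2$ lies in directions of small or negative curvature. In those directions every step decreases $f$.

**Lemma 3.1.** *Suppose that D1, D2 and (3.2) hold. If $\|g_k\|\ge\varepsilon$ for $j\le k<l$, and $K\theta^{-4}\le(\tau_l-\tau_j)/\alpha_{\max}\le2K\theta^{-4}$, then*
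$$C_j-C_l\ge\left(\tfrac12-16\theta\right)(\tau_l-\tau_j)\,\varepsilon^2 .$$

**Proof.** Replace $f(x)$ by $f(\alpha_{\max}\varepsilon x)/(\alpha_{\max}\varepsilon^2)$ and $\alpha_k$ by $\alpha_k/\alpha_{\max}$. We may then assume $\varepsilon=1$, $1/\Gamma\le\alpha_k\le1$ and $\|\nabla^2f\|\le\Gamma$.

Let $T=\tau_l-\tau_j$ and $w_k=\alpha_k\|g_k\|^2$. We may suppose that $C_j-C_l\le T$, since otherwise there is nothing to prove. By (2.1), with sums over $j\le k<l$,
$$\sum D_k\le KT,\qquad \Gamma\sum w_k\le KT,\qquad \|g_k\|^2\le KT.\tag{3.3}$$
Since $\|s_k\|\le w_k$, the iterates $x_j,\dots,x_l$ lie in the ball of radius $KT$ about $x_j$. Put $A=\nabla^2f(x_j)$. By (3.2), $\|\nabla^2f-A\|\le\zeta:=\theta/(KT)$ on this ball. Hence
$$g_{k+1}=(I-\alpha_kA)g_k+e_k,\qquad\|e_k\|\le\zeta\alpha_k\|g_k\|,\qquad\Gamma\zeta\sum w_k\le\theta.\tag{3.4}$$

*Step 1: spectral estimates.* Let $g_{k,\lambda}$ be the norm of the component of $g_k$ in the $\lambda$-eigenspace of $A$. Define
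$$\nu_k=\sum_{\lambda<0}g_{k,\lambda}^2,\quad \chi_k=\sum_{\lambda<0}|\lambda|g_{k,\lambda}^2,\quad \phi_k=\sum_{0\le\lambda\le1}g_{k,\lambda}^2,\quad E_k=\sum_{\lambda>1}\frac{g_{k,\lambda}^2}{2\lambda}.$$
For any set $J$ of eigenvalues on which $|1-\alpha_k\lambda|\le1$, (3.4) gives
$$\sum_{\lambda\in J}g_{k+1,\lambda}^2\le\sum_{\lambda\in J}(1-\alpha_k\lambda)^2g_{k,\lambda}^2+3\zeta w_k.\tag{3.5}$$
The quantities $\nu$, $\chi$ and $E$ are convex quadratic functions of the gradient, so they dominate their linearizations. Linearizing $\nu$ and $\chi$ at $g_k$ gives
$$\nu_{k+1}\ge\nu_k+2\alpha_k\chi_k-2\zeta w_k,\qquad \chi_{k+1}\ge\chi_k-2\Gamma\zeta w_k.\tag{3.6}$$
Linearizing $E$ at $(I-\alpha_kA)g_k$, and using $|1/\lambda-\alpha_k|\le1$ for $\lambda>1$, gives
$$E_{k+1}\ge E_k+\sum_{\lambda>1}\left(-\alpha_k+\tfrac12\alpha_k^2\lambda\right)g_{k,\lambda}^2-\zeta w_k .$$
Taylor's formula and (3.5) give
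$$f_{k+1}\le f_k+\sum_\lambda\left(-\alpha_k+\tfrac12\alpha_k^2\lambda\right)g_{k,\lambda}^2+\tfrac12\zeta w_k,\qquad \phi_{k+1}\le\phi_k-\sum_{0\le\lambda\le1}\alpha_k^2\lambda g_{k,\lambda}^2+3\zeta w_k .$$
Therefore $F_k=f_k+\frac12\phi_k-E_k$ satisfies
$$F_{k+1}\le F_k-\alpha_k(\phi_k+\nu_k)+3\zeta w_k.\tag{3.7}$$

*Step 2: choice of endpoints.* The indices $k\ge j$ with $\tau_k<\tau_j+\theta T$ have total stepsize at least $\theta T$. So do the indices $k<l$ with $\tau_{k+1}>\tau_l-\theta T$. Averaging with weights $\alpha_k\le1$ and using (3.3), we find $j'$ in the first group and $l'$ in the second such that
$$\|g_{j'}\|^2\le K/\theta,\qquad\|g_{l'}\|^2+D_{l'-1}\le2K/\theta,\qquad\tau_{l'}-\tau_{j'}\ge(1-3\theta)T.\tag{3.8}$$
For $j\le k<l'$, summing (3.6) gives $2K/\theta\ge\nu_{l'}\ge2(\tau_{l'}-\tau_k)(\chi_k-2\theta)-2\theta$. Since $T\ge K\theta^{-4}$,
$$\chi_k\le4\theta\qquad\text{if }\tau_k\le\tau_{l'}-\theta T.\tag{3.9}$$

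*Step 3: an almost largest stepsize.* Let $\iota(t)$ be the index with $\tau_{\iota(t)}\le t<\tau_{\iota(t)+1}$. We claim that
$$\phi_{\iota(t)}+\nu_{\iota(t+\theta T)}\ge\tfrac12-13\theta\qquad\text{for }\tau_{j'}\le t\le\tau_{l'}-2\theta T.\tag{3.10}$$
Put $\ell=\ln(KT/\theta)\ge\ln\Gamma$ and $b=\ell/\theta+2$. Since $K/\theta\ge3000$,
$$\theta b\le\ln(2K^2\theta^{-5})+2\theta\le5\ln(K/\theta)\le\sqrt{K/\theta},$$
and so $b^2\le\theta T$.

Let $r$ maximize $\alpha_i\exp(\theta\tau_i/b)$ over $j\le i\le\iota(t+\theta T)$. Comparison with the last index gives
$$\tau_r\ge t+\theta T-1-b\ell/\theta\ge t+b .$$
Set $k=r-1$, and let $i_0$ be the first index with $\tau_{i_0}\ge\tau_r-b$. Then $i_0\ge j$ and $\tau_k-\tau_{i_0}\ge b-2=\ell/\theta$. The choice of $r$ also gives $\alpha_i\le e^\theta\alpha_r$ for $i_0\le i\le r$.

Let $\Lambda=(2-\theta)e^{-\theta}/\alpha_r$. For these $i$ and for $1<\lambda\le\Lambda$,
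$$(1-\alpha_i\lambda)^2=1-\alpha_i\lambda(2-\alpha_i\lambda)\le1-\theta\alpha_i .$$
By (3.3)–(3.5), the possibly empty sum $\psi=\sum_{1<\lambda\le\Lambda}g_{k,\lambda}^2$ satisfies $\psi\le e^{-\ell}KT+3\theta=4\theta$.

Now use the second inequality of (3.1), together with $\zeta\le\theta$ and $\alpha_r\Lambda\ge2-3\theta$:
$$(1+\theta)\|g_k\|^2\ge\alpha_rg_k^TAg_k\ge(2-3\theta)\left(\|g_k\|^2-\phi_k-\nu_k-\psi\right)-\chi_k .$$
With $\|g_k\|\ge1$ and (3.9), this gives $2(\phi_k+\nu_k+\psi)\ge1-8\theta$. Hence $\phi_k+\nu_k\ge\frac12-8\theta$.

Finally, $\iota(t)\le k\le\iota(t+\theta T)$. By (3.4)–(3.6), $\phi_{\iota(t)}\ge\phi_k-3\theta$ and $\nu_{\iota(t+\theta T)}\ge\nu_k-2\theta$. This proves (3.10).

*Step 4: summation.* The interval in (3.10) has length at least $(1-5\theta)T$. Integrating over it gives
$$\sum_{k=j'}^{l'-1}\alpha_k(\phi_k+\nu_k)\ge\left(\tfrac12-\tfrac{31}2\theta\right)T .$$
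We have $C_j\ge f_{j'}$ and $C_l\le C_{l'-1}=f_{l'}+D_{l'-1}$. By (3.7) and (3.8),
$$\begin{aligned}C_j-C_l&\ge F_{j'}-F_{l'}-\tfrac12\|g_{j'}\|^2-\tfrac12\|g_{l'}\|^2-D_{l'-1}\\&\ge\left(\tfrac12-\tfrac{31}2\theta\right)T-3\theta-\frac{5K}{2\theta}.\end{aligned}$$
Since $3\theta+5K/(2\theta)\le3\theta^3T\le\theta T/2$, the lemma follows. ∎

**Theorem 3.1.** *Suppose that D1, D2 and (3.2) hold. Then Algorithm 1 satisfies*
$$(1-\delta)\alpha_{\min}N(\varepsilon)\le\tau_{N(\varepsilon)}\le\frac{2}{1-32\theta}\,\frac{\Delta}{\varepsilon^2}+\alpha_{\max}K\theta^{-4}.\tag{3.11}$$
*Consequently $\tau_{N(\varepsilon)}\le(2+o(1))\Delta/\varepsilon^2$ as $\varepsilon\to0$, uniformly over all functions and starting points with given $\Delta$ and $\varpi$. If the Hessian is Lipschitz continuous, then*
$$\tau_{N(\varepsilon)}\le2\Delta\varepsilon^{-2}+O(\varepsilon^{-17/9}).$$

**Proof.** Let $T_0=\alpha_{\max}K\theta^{-4}$. Divide the iterations before $N(\varepsilon)$ into consecutive blocks, closing each block when its total stepsize first reaches $T_0$. Lemma 3.1 applies to every complete block, and the remaining iterations have total stepsize less than $T_0$. Since $C_k\ge\inf f$,
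$$\left(\tfrac12-16\theta\right)\varepsilon^2\left(\tau_{N(\varepsilon)}-T_0\right)\le\Delta .$$
Together with (3.1), this gives (3.11). For the second assertion, let $\varepsilon\to0$ and then $\theta\to0$. If $\varpi(r)=Hr$ with $H>0$, take $\theta=(4H\alpha_{\max}^2K^4\varepsilon)^{1/9}$. ∎

**Remark.** If $\alpha_k^{(0)}\ge1/L$ for all $k\ge1$, then (3.1) and Theorem 3.1 give
$$N(\varepsilon)\le\left(\frac2{1-\delta}+o(1)\right)\frac{L\Delta}{\varepsilon^2}.$$
This applies when $\alpha_{\min}=1/L$. It also applies when $f$ is strictly convex and $\alpha_{\max}\ge1/L$, because then $\alpha_k^{BB_2}\ge1/L$.

## 4 Local Convergence Analysis

We now drop D1 and D2. Let $x^*$ be a local minimizer of $f\in C^1$, put $f^*=f(x^*)$, and assume the following.

**D3.** For some $\mu>0$, the Polyak–Łojasiewicz inequality $0\le f(x)-f^*\le\|g(x)\|^2/(2\mu)$ holds on an open ball $U$ about $x^*$.

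**D4.** The gradient is strictly differentiable at $x^*$. That is, $A=\nabla^2f(x^*)$ exists and
$$\omega(r)=\sup\left\{\frac{\|g(x)-g(z)-A(x-z)\|}{\|x-z\|}:\ x\ne z,\ \|x-x^*\|\le r,\ \|z-x^*\|\le r\right\}$$
tends to $0$ as $r\to0$. The nonzero eigenvalues of $A$ lie in $[1/\alpha_{\max},1/\alpha_{\min}]$.

Strict differentiability holds if $f$ is $C^2$ near $x^*$, and D3 then holds whenever $A$ is positive definite. D3 also allows manifolds of minimizers [16].

Choose $0<m<M$ such that $[m,M]$ contains the nonzero eigenvalues of $A$. The best choice is the two extreme ones, when they are distinct. Put
$$\kappa=\frac Mm,\quad q=\frac{M-m}{M+m},\quad\sigma=\frac m{M+m},\quad d_1=\frac{qm}{12},\quad d_2=\frac{M-m}{24}.$$

Yang and Yuan [7, 8] use the geometric mean, with exponents $1-\sigma$ and $\sigma$, of the two extreme eigencomponents of the gradient. We keep their exponents and their use of $A^{1/2}$ to handle $\alpha^{BB_2}$. We replace the two components by norms of the whole gradient, so that nonlinear errors and backtracking can be absorbed.

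**Lemma 4.1.** *Let $G$ be symmetric with eigenvalues $t_i\in[0,\bar t\,]$, where $\bar t\ge2$. There are norms $\mathcal N_b$, $b\ge-\frac12$, with the following properties.*

*(a) $\|v\|/(3\bar t^{\,3/2})\le\mathcal N_b(v)\le2\|v\|$.*

*(b) Let $b,b'\ge-\frac12$ and $v'=(bI-G)v+e$. If $z^TGz\le(b'+\frac12)\|z\|^2$ for $z=v$ or for $z=v'$, then*
$$\mathcal N_{b'}(v')\le\max\{b,\tfrac52\}\,\mathcal N_b(v)+2\|e\| .$$

**Proof.** Use coordinates in an orthonormal eigenbasis of $G$. For a positive function $\psi$ on $[2,\infty)$, define the norm
$$\|v\|_\psi^2=\max\Big\{4\sum_{t_i\le2}v_i^2,\ \sum_{t_i>2}\frac{\psi(t_i)^2}{(t_i-1)^3}v_i^2\Big\}.$$
Let $\mathcal N_b=\|\cdot\|_{\psi_b}$, where $\psi_b(t)=\max\{t-1,a_b-t\}/a_b$ and $a_b=\max\{b,1\}$. For $t\ge2$ we have $\frac13\le\psi_b(t)\le t-1$, which gives (a).

Put $h=\max\{b,\frac52\}$. Then $|b-t|\le h$ on $[0,2]$, and $|b-t|\le h\psi_b(t)$ for $t>2$. The last inequality is immediate for $b\ge1$. For $b<1$ it follows from $t+\frac12\le\frac52(t-1)$. Thus, for every $\psi$,
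$$\|(bI-G)v\|_\psi\le h\|v\|_{\psi\psi_b}.\tag{4.1}$$

We next show that the hypothesis on $z$ implies
$$\|z\|_{\psi_{b'}\psi}\le\|z\|_\psi\qquad\text{for }\psi=\psi_b\text{ and for }\psi\equiv1.\tag{4.2}$$
In both cases $\chi(t)=\psi(t)^2/(t-1)^2$ is nonincreasing and at most $1$ on $[2,\infty)$. Put $a=a_{b'}$, $t^*=a+\frac12$ and $\chi^*=\chi(\max\{t^*,2\})$. Since $z^TGz\le t^*\|z\|^2$,
$$\sum_{t_i>2}\chi(t_i)(t_i-t^*)z_i^2\le\chi^*\sum_{t_i>2}(t_i-t^*)z_i^2\le t^*\sum_{t_i\le2}z_i^2 .$$
For $t>2$ we also have
$$a^2\psi_{b'}(t)^2\le(t-1)^2+(t^*-t)^2=(a-\tfrac12)^2+2(t-1)(t-t^*).$$
Multiply this at $t=t_i$ by $\chi(t_i)z_i^2/(a^2(t_i-1))$ and sum. The result is
$$\sum_{t_i>2}\frac{\psi_{b'}(t_i)^2\psi(t_i)^2}{(t_i-1)^3}z_i^2\le\frac{(a-\frac12)^2+\frac12(a+\frac12)}{a^2}\|z\|_\psi^2\le\|z\|_\psi^2,$$
because $a\ge1$. This proves (4.2).

If $z=v$, then (a), (4.1) and (4.2) give
$$\mathcal N_{b'}(v')\le h\|v\|_{\psi_{b'}\psi_b}+2\|e\|\le h\mathcal N_b(v)+2\|e\|.$$
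If $z=v'$, take $\psi\equiv1$. Then $\mathcal N_{b'}(v')\le\|v'\|_\psi\le h\mathcal N_b(v)+2\|e\|$. ∎

The next lemma is a truncated version of [7, Lemma 3], valid slightly outside $[m,M]$.

**Lemma 4.2.** *For $m-d_1\le\beta\le M+d_2$,*
$$\max\{\beta-m,5d_1\}^{1-\sigma}\max\{M-\beta,5d_2\}^{\sigma}\le q\beta .$$

**Proof.** Write $\beta=m+(M-m)u$, so that $-\sigma/12\le u\le25/24$. Since $q=1-2\sigma$, the claim becomes
$$\max\{u,\tfrac{5\sigma}{12}\}^{1-\sigma}\max\{1-u,\tfrac5{24}\}^\sigma\le(1-\sigma)u+\sigma(1-u)=\sigma+qu .$$
For $5\sigma/12\le u\le19/24$, this is the weighted AM–GM inequality.

For $u\le5\sigma/12$, use $\sigma^{-\sigma}=(1+\kappa)^\sigma\le2^{\kappa\sigma}=2^{1-\sigma}$. The left side is at most
$$\sigma(\tfrac56)^{1-\sigma}(\tfrac{25}{24})^\sigma\le\sigma(\tfrac56+\tfrac{5\sigma}{24})\le\sigma(1-\tfrac q{12})\le\sigma+qu .$$
For $u\ge19/24$, the left side equals $u^q(5u/24)^\sigma\le u^q(1/2)^{1-q}\le qu+\sigma$. ∎

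For nonzero $u$ in the range of $A$, put $R(u)=u^TAu/\|u\|^2$ and $\tilde R(u)=\|Au\|^2/u^TAu$. Then $m\le R(u)\le\tilde R(u)\le M$.

**Lemma 4.3.** *Let $u_k$ be nonzero vectors in the range of $A$, and let $\beta_k=1/\alpha_k$. Suppose that, for all $k\ge k_0$,*
$$\|u_{k+1}-(I-\alpha_kA)u_k\|\le\zeta_k\|u_k\|,\tag{4.3}$$
$$R(u_{k-1})-d_1\le\beta_k\le\max\{\tilde R(u_{k-1}),\tilde R(u_k)\}+d_2.\tag{4.4}$$
*Then, with $K_1=6(12\kappa)^{3/2}<250\kappa^{3/2}$,*
$$\|u_k\|\le K_1\|u_j\|\prod_{i=j}^{k-1}(q+5K_1\zeta_i)\qquad(k\ge j\ge k_0).$$

**Proof.** Work in the range of $A$, and apply Lemma 4.1 in two ways:

- Let $X_k=\mathcal N_b(u_k)$, with $G=(A-mI)/(2d_1)$, $b=(\beta_k-m)/(2d_1)$ and $\bar t=12\kappa$.
- Let $Y_k=\mathcal N_b((A/M)^{1/2}u_k)$, with $G=(MI-A)/(2d_2)$, $b=(M-\beta_k)/(2d_2)$ and $\bar t=12$.

By part (a), both numbers lie between $2\|u_k\|/K_1$ and $2\|u_k\|$.

The matrix $I-\alpha_kA$ equals $2d_1\alpha_k(bI-G)$ in the first case and $-2d_2\alpha_k(bI-G)$ in the second. The two inequalities in (4.4), at index $k+1$, supply the respective hypotheses of part (b). Hence
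$$X_{k+1}\le(p_k+K_1\zeta_k)X_k,\qquad Y_{k+1}\le(p_k'+K_1\zeta_k)Y_k,$$
where $p_k=\alpha_k\max\{\beta_k-m,5d_1\}$ and $p_k'=\alpha_k\max\{M-\beta_k,5d_2\}$.

We have $p_k\ge5d_1/(m+5d_1)\ge q/5$ and $p_k'\ge5d_2/(M+d_2)\ge q/5$. By Lemma 4.2, $V_k=X_k^{1-\sigma}Y_k^\sigma$ therefore satisfies
$$V_{k+1}\le p_k^{1-\sigma}(p_k')^{\sigma}(1+5K_1\zeta_k/q)V_k\le(q+5K_1\zeta_k)V_k .$$
Iterate, and use $2\|u_k\|/K_1\le V_k\le2\|u_k\|$. ∎

**Theorem 4.1.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, with an accumulation point $x^*$ satisfying D3 and D4.*

*(i) The whole sequence converges to $x^*$, and*
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le q,\qquad\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le q,\qquad\limsup_{k\to\infty}|f_k-f^*|^{1/k}\le q^2.$$

*(ii) Suppose that $\omega(r)/r$ is integrable near $0$, as it is for a Hölder continuous Hessian. Then, for some $k_0$,*
$$\|g_k\|\le250\,\kappa^{3/2}q^{k-j}\|g_j\|\qquad(k\ge j\ge k_0),$$
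*and $\|x_k-x^*\|=O(q^k)$.*

*(iii) If $q^2<c^{1/n}$, in particular if $\kappa\le4n/\ln(1/c)$, then $\alpha_k=\alpha_k^{(0)}$ for all large $k$.*

**Proof.** *Step 1: convergence of the iterates.* This is a Łojasiewicz argument; compare [13]. The sequence $C_k\ge f_k$ decreases strictly, and $f_k\to f^*$ along a subsequence. Thus $C_k$ converges, $D_k\to0$, and $h_k=C_k-f^*$ decreases strictly to $0$.

Let $k\ge1$ and $x_k\in U$, and put $E=\bar Q(h_{k-1}-h_{k+1})$. By (2.1) and D3,
$$h_{k-1}=D_{k-1}+f_k-f^*\le E+\frac{\|g_k\|^2}{2\mu},\qquad\|s_k\|\|g_k\|\le\frac E\delta,\qquad\|s_k\|^2\le\frac{\alpha_{\max}E}\delta .$$
So $\|s_k\|^2h_{k-1}$ is at most a constant multiple of $E^2$. It follows that
$$\|s_k\|\le K_2\left(\sqrt{h_{k-1}}-\sqrt{h_{k+1}}\right)$$
for a constant $K_2$. These bounds telescope. Starting from a sufficiently late iterate close to $x^*$, the sequence therefore stays in $U$ and has finite length. Hence $r_k=\|x_k-x^*\|\to0$.

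*Step 2: reduction to the range of $A$.* We use the standard error bound derived from D3 [15, 16]. By D4, $g$ is Lipschitz near $x^*$. Along a nonconstant solution of $\dot x=-g(x)$ in $U$,
$$\frac{d}{dt}\sqrt{f-f^*}\le-\sqrt{\mu/2}\,\|\dot x\| .$$
For large $k$, the solution starting at $x_k$ thus has length at most $\|g_k\|/\mu$ and stays near $x^*$. It converges to a stationary point $\bar x_k$.

Since $\|g_k\|=O(r_k)$, the points $\bar x_k$ and $x_k-\alpha g_k$, $0\le\alpha\le\alpha_{\max}$, lie within $K_3r_k$ of $x^*$ for a constant $K_3$. Put $\omega_k=\omega(K_3r_k)$, so that $\omega_k\to0$. Let $u_k$ be the orthogonal projection of $g_k$ onto the range of $A$. By D4,
$$\|g_k-u_k\|\le\|g_k-A(x_k-\bar x_k)\|\le\omega_k\|g_k\|/\mu,\tag{4.5}$$
$$\|g(x_k-\alpha g_k)-(I-\alpha A)g_k\|\le\alpha\omega_k\|g_k\|\qquad(0\le\alpha\le\alpha_{\max}).\tag{4.6}$$
Thus $\|u_k\|/\|g_k\|\to1$. Projecting (4.6) gives (4.3) for large $k$, with $\zeta_k=2\alpha_{\max}\omega_k$.

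*Step 3: the accepted stepsizes satisfy (4.4).* Put $\hat u_k=u_k/\|u_k\|$. By (4.5) and (4.6),
$$s_k=-\alpha_k\|u_k\|(\hat u_k+o(1)),\qquad y_k=-\alpha_k\|u_k\|(A\hat u_k+o(1)).$$
So $s_{k-1}^Ty_{k-1}>0$ for large $k$, and the reciprocals of the two BB stepsizes are $R(u_{k-1})+o(1)$ and $\tilde R(u_{k-1})+o(1)$. By D4, the values of $R$ and $\tilde R$ lie in $[1/\alpha_{\max},1/\alpha_{\min}]$. Therefore
$$R(u_{k-1})-o(1)\le1/\alpha_k^{(0)}\le\tilde R(u_{k-1})+o(1).\tag{4.7}$$
Integrating (4.6) along the search line gives $\rho_k(\alpha)=R(u_k)+o(1)$, uniformly in $0<\alpha\le\alpha_{\max}$.

For large $k$, the lower bound in (4.4) follows from (4.7) and $\alpha_k\le\alpha_k^{(0)}$. The upper bound is clear if the trial stepsize is accepted or if $1/\alpha_k=\rho_k(\alpha)$.

In the remaining case (2.2) holds, so $M+o(1)>10m-o(1)$. For large $k$ this is possible only if $M\ge10m$. Then $d_2\ge3M/80>M/29$, and $\delta\le1/30$ gives
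$$\frac1{\alpha_k}\le\frac{R(u_k)+o(1)}{1-\delta}\le R(u_k)+\frac M{29}+o(1)\le\tilde R(u_k)+d_2 .$$

*Step 4: the rates.* Lemma 4.3 now applies with $\zeta_k\to0$, and gives the first bound in (i). The other two follow from $r_k\le\alpha_{\max}\sum_{i\ge k}\|g_i\|$ and $f_k-f^*=O(r_k^2)$.

In particular, $r_k=O(\gamma^k)$ for some $\gamma<1$. Since $\omega$ is nondecreasing, the hypothesis of (ii) gives $\sum\zeta_k<\infty$. Hence $\prod_{i\ge j}(1+5K_1\zeta_i/q)\to1$ as $j\to\infty$. Part (ii) follows from Lemma 4.3, because $K_1<250\kappa^{3/2}$ and $\|u_k\|/\|g_k\|\to1$.

*Step 5: finite backtracking.* For large $k$,
$$Q_{k+1}h_{k+1}=\eta_kQ_kh_k+f_{k+1}-f^*\ge\eta_kQ_kh_k .$$
Thus $h_k\ge K_4c^{k/n}$ for some $K_4>0$. On the other hand,
$$f(x_k-\alpha_k^{(0)}g_k)-f^*+\delta\alpha_k^{(0)}\|g_k\|^2=O(r_k^2).$$
If $q^2<c^{1/n}$, this is $o(h_k)$ by (i), so the trial stepsize is eventually accepted. The sufficient condition on $\kappa$ follows from $q<e^{-2/\kappa}$. ∎

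**Remark.** For $c=0.99$, part (iii) covers $\kappa\le397n$. If all nonzero eigenvalues of $A$ coincide, then $q$ can be taken arbitrarily small, and convergence is R-superlinear.

## 5 Sharpness of the Bounds

In each example the first trial stepsize is the first stepsize listed, and the listed stepsizes are assumed to lie in $[\alpha_{\min},\alpha_{\max}]$. We write $z_1,z_2$ for the first two coordinates; the others play no role.

**Example 5.1 (the factor $q$ and the constant $2$).** We adapt the balanced orbit of the BB method [4, 7]. Consider a quadratic with Hessian $\operatorname{diag}(m,M)$, where now $0\le m<M$. The constant stepsize $\alpha^*=2/(M+m)$ produces gradients
$$g_k=\varepsilon q^k\left(\cos\varphi,\,(-1)^k\sin\varphi\right),\qquad0<\varphi\le\pi/4 .$$
These steps satisfy $f_{k+1}\le f_k-\frac12\alpha^*\|g_k\|^2$, so they pass the line search.

On this orbit both methods GM_AOS (Reg) use the quadratic model of [10, Section 2, Case II]. They project the number
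$$\frac{\alpha_k^{BB_2}}{\xi_0\sin^2\angle(g_k,s_{k-1})+\cos^2\angle(g_k,y_{k-1})}$$
onto $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$, where $\xi_0\ge1$ is a parameter. The result is a continuous function of $\varphi$, independent of $k$ and $\varepsilon$. At $\varphi=\pi/4$ it is at most $\alpha_k^{BB_1}=\alpha^*$. As $\varphi\to0$ it tends to $1/m>\alpha^*$, with $1/0=\infty$. So it equals $\alpha^*$ for some $\varphi$, and GM_AOS (Reg) follows that orbit. The rule $\alpha^{BB_1}$ follows the orbit with $\varphi=\pi/4$.

For $m>0$ we obtain $\|g_k\|=q^k\|g_0\|$. The factor in Theorem 4.1 is therefore attained by GM_AOS (Reg).

For $m=0$ and $M=L$, take
$$f=\varepsilon\cos\varphi\;h(z_1)+\tfrac L2z_2^2,$$
where $h$ is a fixed smooth convex function with $h(t)=0$ for $t\le-1$ and $h(t)=t$ for $t\ge1$. For any $H>0$ and small $\varepsilon$, the Hessian is bounded by $L$ and is $H$-Lipschitz. Start with $f_0=\Delta$. Each step lowers $f$ by $\alpha^*\varepsilon^2\cos^2\varphi$ until $f=O(\varepsilon)$. Thus
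$$\tau_{N(\varepsilon)}\ge\frac{1-o(1)}{\cos^2\varphi}\,\frac\Delta{\varepsilon^2}.$$
The constant $2$ in Theorem 3.1 is attained by the rule $\alpha^{BB_1}$. For GM_AOS (Reg), the best constant lies between $1$ and $2$.

**Example 5.2 (a Lipschitz gradient is not enough).** We combine Hermite interpolation, as in [17], with a secant orbit that is periodic up to translation. A cycle of the BB method appears in [18].

Let $a=(1+\sqrt{17})/4$, so that $2a^2-2=a$, and let $d=a-\frac12$. On the real line, prescribe the following data for $i\ge0$.

| $k$ | $3i$ | $3i+1$ | $3i+2$ |
|---|---|---|---|
| $x_k$ | $id$ | $id+1$ | $id+\frac12$ |
| $g_k$ | $-1$ | $1$ | $-a$ |
| $\alpha_k$ | $1$ | $\frac12$ | $\frac1{2+2a}$ |

Direct calculation gives $s_k=-\alpha_kg_k$, $s_ky_k>0$ and $\alpha_{k+1}=s_k/y_k$. The two BB stepsizes coincide, so every instance of Algorithm 1 tries these stepsizes. Prescribe $f_0=0$ and $f_{k+1}=C_k-\delta\alpha_kg_k^2$, so that all of them are accepted.

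Since $\alpha_kg_k^2\le1$, we have $0\le C_k-f_k\le\delta$ and $C_k-C_{k+1}\le\delta/Q_{k+1}$. Neighbouring nodes on the line are at distance between $1/5$ and $1/2$, and their indices differ by at most $4$. Their values thus differ by at most $5\delta\le1/6$. The piecewise cubic Hermite interpolant is $C^1$, and on each piece
$$|f''|\le6\cdot\tfrac16\cdot25+6a\cdot5<64 .$$

Let $N$ be a multiple of $3$. Keep the interpolant on $[0,x_{N+3}]$, which contains $x_0,\dots,x_N$. Extend it to a $C^1$ function by quadratics with second derivative $1$. The recursion for $Q_k$ gives $\liminf Q_k=1+cn/(1-c)\ge c\bar Q$. Therefore
$$\Delta\le\delta\sum_{k\le N+3}\frac1{Q_k}+O(1)\le(1+o(1))\frac{\delta N}{c\bar Q},\qquad\tau_N\ge0.57N .$$

Now pass to $(64\varepsilon^2/L)f(Lz_1/(64\varepsilon))$. Its gradient is $L$-Lipschitz, and the stepsizes are multiplied by $64/L$. Choose $\varepsilon$ so that $\Delta$ takes a prescribed value; then $\varepsilon\to0$ as $N\to\infty$. For large $N$,
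$$\tau_{N(\varepsilon)}\ge\frac c2\,\frac{\bar Q}\delta\,\frac\Delta{\varepsilon^2},\qquad N(\varepsilon)\ge\frac{c}{128}\,\frac{\bar Q}\delta\,\frac{L\Delta}{\varepsilon^2}.$$
Under the hypotheses of [10] alone, the worst-case cost of GM_AOS (Reg) thus grows at least linearly with the dimension.

**Example 5.3 (the Dini condition).** Let $\varpi$ be continuous, concave and nondecreasing, with $\varpi(0)=0$ and $\int_0^1\varpi(r)\,dr/r=\infty$. For $0<m<M$, let $f$ have gradient
$$\left(mz_1,\ (M+\varpi(|z_2|))z_2\right).$$
It is strongly convex, and $\omega(r)\le2\varpi(r)$ at $x^*=0$.

Put $M_k=M+\varpi(|z_{2,k}|)$ and $\alpha_k=2/(m+M_k)$. The two coordinates are multiplied by $q_k$ and $-q_k$, where $q_k=(M_k-m)/(M_k+m)\ge q$.

Start near $0$ with $(Mz_2)^2/(mz_1)^2=\kappa^{-1/2}$. This ratio is preserved, and it gives
$$R(Ax_k)<\tfrac12(M+m)<\tilde R(Ax_k)$$
with gaps independent of $k$. For small $\|x_0\|$, all these steps therefore pass the line search and, for $k\ge1$, lie in $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$.

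However, $q_k-q$ is at least a positive constant times $\varpi(q^k|z_{2,0}|)$, which is not summable. Hence $\|x_k\|/q^k\to\infty$. For the class of methods in Algorithm 1, no concave modulus that violates the Dini condition guarantees Theorem 4.1(ii).

## 6 Conclusion and discussion

With only a Lipschitz gradient, the memory of the line search multiplies the worst-case cost of GM_AOS (Reg). With a uniformly continuous Hessian, it disappears from the leading term. Near a Polyak–Łojasiewicz minimizer satisfying D4, the worst-case R-factor is exactly $(\kappa-1)/(\kappa+1)$, whatever the memory.

Both theorems assume more regularity than [10, Theorem 4.1]. Example 5.2 shows that Theorem 3.1 needs some such assumption. The threshold (3.2) and the lower-order term in (3.11) still depend on the memory and the safeguards. For the safeguards used in [10] the threshold is extremely small, so Theorem 3.1 should be read as an asymptotic worst-case result.

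Three questions remain.

(i) Can (3.2) be replaced by a condition independent of $\alpha_{\min}$ and $\alpha_{\max}$?

(ii) What is the exact constant in $[1,2]$ for the particular stepsize formula of GM_AOS (Reg)?

(iii) For which $\kappa$ can GM_AOS (Reg) backtrack infinitely often under D3 and D4?
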